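\documentclass[sigconf,nonacm]{acmart}
\usepackage{enumitem}

\begin{document}
\settopmatter{printfolios=true}
\title{A CTRL Shortcut: Linking Pooled and Averaged Residual Fits by Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When training data come from many sources, deciding which ones to pool appears to require a new model for every candidate subset. Clustered Transfer Residual Learning (CTRL), due to Jain, Rothenh\"ausler, Bansak, and Paulson, avoids this cost by averaging models that are fitted once per source. Their main theorem shows that, for leafwise-constant models under negligible covariate shift, averaging and refitting have asymptotically the same risk. This paper gives a simpler proof. We apply the normal equations to a single test function and find that the difference in risk is exactly a difference between population and sample means of leafwise-constant functions. The theorem follows by bounding those functions. The argument needs no formula for any fitted model and no renormalized weights. It also holds uniformly over the mixture weights, gives a finite-sample bound, and extends to linear regression.
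\end{abstract}

\maketitle

\section{Introduction}
A model for one small data source can often be improved by borrowing data from others. Which sources to borrow from is a combinatorial question, and training a model on every candidate pool quickly becomes too expensive. A cheaper option is to train one model per source and score each pool by averaging the predictions of its members. This is useful only if the average performs about as well as the model that would have been trained on the pool.

One example is the work of Jain et al.~\cite{jain} on predicting employment for asylum seekers in Swiss cantons. Their method, Clustered Transfer Residual Learning (CTRL), corrects a global model with a residual model trained on a cluster of sources, and it searches for that cluster by averaging source-specific residual fits. Their main theoretical result \cite[Proposition~1]{jain} justifies this search for models that are constant on the leaves of a fixed partition.

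The original proof is an explicit calculation. It splits the objectives over leaves and solves the pooled and the source-specific problems. It then rewrites the pooled solution as an average with leaf-dependent weights, shows that these random ratios converge to the nominal weights, and carries the error through the squared loss. The ratio step implicitly requires each leaf to have positive probability.

In this paper, we compare the two risks directly. Their difference is an inner product under the target distribution. By the normal equations, the same expression is zero under the training distributions. The difference in risk is therefore just the error from changing the distribution of $X$, and the hypothesis of the theorem says that this error is small.

\section{Contributions}
We give a self-contained proof of the main theorem of \cite{jain}, restated here as Proposition~\ref{prop:main}. The whole proof is in Appendix~\ref{app:main} and uses no auxiliary lemma. The other appendices are complements on which it does not depend.

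\paragraph{Novelty.}
The proof improves on the original in three ways:
\begin{enumerate}[leftmargin=14pt]
\item \textit{One identity.} The two closed-form solutions, the leaf-dependent weights, and the convergence argument for those weights are all replaced by one use of orthogonality.
\item \textit{A stronger conclusion.} The proof ends in an explicit inequality that holds for all weights at once. Its constant does not depend on the number of sources or on the smallest leaf probability, which may be zero.
\item \textit{Other learners.} The identity holds in any finite-dimensional linear class, so it also covers linear regression and unbounded outcomes (Proposition~\ref{prop:linear}).
\end{enumerate}

\section{Related Work}

\textit{Residual Transfer.} The method, the setting, and the theorem are due to Jain et al.~\cite{jain}, whose Appendix~A is the only earlier proof we know. Like theirs, our proof expands the squared loss and uses the fact that averages of bounded outcomes are bounded. Their leaf-dependent weights are an empirical form of the distribution-weighted combining rule of Mansour et al.~\cite{mansour}.

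\textit{Data Mixing.} The closest other result is that of Thudi et al.~\cite[Theorem~3.1]{thudi}. They use the fact that, without covariate shift, the Bayes predictor of a mixture is the mixture of the Bayes predictors. They also bound the loss from choosing weights in this way when the fitted models are nearly Bayes optimal. Their statements concern population minimizers, whereas the result here concerns empirical fits in a class that may be far from Bayes optimal.

\textit{Merging and Ensembling.} Rosenblatt and Nadler~\cite{rosenblatt} show that averaged and pooled estimators agree to first order when all sources share one distribution. Guan et al.~\cite{guan} compare the two for ridge regression under random effects, and Ramchandran and Mukherjee~\cite{ramchandran} do so under covariate shift. On a single leaf, the question reduces to comparing two weighted means, for which covariance identities are classical; see Vaupel and Zhang~\cite{vaupel}.

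\textit{Duality Arguments.} Representing an error by a test function and then applying orthogonality is a standard device in finite element analysis, surveyed by Becker and Rannacher~\cite{becker}. Comparing an exact inner product with a discrete one is likewise familiar from Strang's lemma~\cite{strang}. We claim neither device as new. Our contribution is to apply them to the CTRL risk.

\section{Methodology}
\subsection{Preliminaries}\label{sec:prelim}
We follow the notation of \cite{jain}. Each source $m$ in a finite set $\mathcal M=\{1,\dots,|\mathcal M|\}$ supplies $n_m$ independent observations $(X,Y)$ from a distribution $P_m$ on $\mathcal X\times\mathbb R$. Its empirical distribution and sample mean are $\hat P_m$ and $\hat E_m$, and $\hat E_{\mathrm{pooled}}$ averages over all observations. The expectation $E_m$ is over a fresh draw from $P_m$, with fitted functions held fixed. We abbreviate $P_m(X\in L)$ to $P_m(L)$ and $E_g[u]-\hat E_m[u]$ to $(E_g-\hat E_m)[u]$. Limits are taken as the sample sizes grow.

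Fix a finite partition $\mathcal L$ of $\mathcal X$ into \emph{leaves} and a finite partition $\mathcal B$ of $\mathcal X\times\mathcal M$ into \emph{cells}. The two partitions need not be related. Let $\mathcal F$ consist of the functions constant on each leaf, and $\mathcal F'$ of the functions constant on each cell.\footnote{The statement in \cite{jain} calls $\mathcal F'$ ``a class'' of such functions, and the proof there treats the base fit as an average of outcomes, as it is for the full class. Appendix~\ref{app:conventions} covers every subclass whose fit is bounded in probability and shows that some such restriction is necessary.}

\subsection{Pooled and Averaged Residual Fits}
The base model and its residuals are
\begin{gather*}
\hat f_{\mathrm{base}}\in\arg\min_{b\in\mathcal F'}\hat E_{\mathrm{pooled}}[(Y-b(X,M))^2],\\
R^m:=Y-\hat f_{\mathrm{base}}(X,m),
\end{gather*}
where $M$ is the source label. For $w$ in the probability simplex $\Delta^{|\mathcal M|}$, the source-specific and pooled residual fits are
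\begin{align*}
r^m&\in\arg\min_{u\in\mathcal F}\hat E_m[(R^m-u(X))^2],\\
\hat f^w_{\mathrm{residual}}&\in\arg\min_{u\in\mathcal F}\sum_m w_m\hat E_m[(R^m-u(X))^2].
\end{align*}
Any choice of minimizers is allowed. For a target $g\in\mathcal M$, CTRL predicts with
\[
\hat f^w_{\mathrm{CTRL}}(x,g):=\hat f_{\mathrm{base}}(x,g)+\hat f^w_{\mathrm{residual}}(x).
\]
The quantity of interest is the gap between refitting and averaging:
\[
\begin{aligned}
D(w):={}&E_g\big[(Y-\hat f^w_{\mathrm{CTRL}}(X,g))^2\big]\\
&-E_g\Big[\Big(R^g-\sum_m w_m r^m(X)\Big)^2\Big].
\end{aligned}
\]

\section{Theoretical Results}\label{sec:theory}
Jain et al.\ prove that $D(w)=o_p(1)$ for each fixed $w$. We state their result uniformly in $w$, since our proof gives this with no extra step.

\begin{proposition}[Refitting and averaging have the same limiting risk]\label{prop:main}
Suppose that $|Y|\le C_Y$ and that
\[
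\sup_m|\hat P_m(L)-P_1(L)|=o_p(1)\quad\text{for every }L\in\mathcal L.
\]
Then, for every fixed target $g$,
\[
\sup_{w\in\Delta^{|\mathcal M|}}|D(w)|=o_p(1).
\]
More precisely, with probability tending to one, every $w$ satisfies
\begin{equation}\label{eq:bound}
|D(w)|\le 32\,C_Y^2\sum_m w_m\sum_{L\in\mathcal L}|\hat P_m(L)-P_g(L)|.
\end{equation}
\end{proposition}

Appendix~\ref{app:main} contains the proof. Uniformity matters because CTRL chooses its weights from the data. If $\hat w$ minimizes the target risk of the averaged predictor over some set of weights, then refitting at $\hat w$ comes within $2\sup_w|D(w)|$ of the best CTRL risk over that set.

If fitted values on empty leaves and cells are set to zero, then \eqref{eq:bound} holds for every dataset (Appendix~\ref{app:conventions}) and gives a rate. Suppose all sources have the same leaf probabilities. Then $\hat P_m(L)$ has mean $P_g(L)$ and variance at most $P_g(L)/n_m$. For a fixed cluster of $k$ sources with $N$ observations in total and weights $w_m=n_m/N$, Cauchy--Schwarz gives
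\[
\mathbb E|D(w)|\le 32\,C_Y^2\sum_m w_m\sqrt{\frac{|\mathcal L|}{n_m}}
\le 32\,C_Y^2\sqrt{\frac{k\,|\mathcal L|}{N}}.
\]
The bound depends on the average source size $N/k$, so it tolerates a few very small sources.

Appendix~\ref{app:linear} states the corresponding result for general linear classes.

\section{Discussion and Conclusion}
The link between CTRL's search objective and its risk comes from one property of least squares: on the training data, the pooled fit and the source-specific fits have the same weighted inner product with every function in the class. Only one such function is needed to compare the risks.

The argument has limitations. It needs all residual models to lie in a common linear class, so, like the original theorem, it does not cover trees whose splits are learned separately for each source. It compares population risks and does not account for noise in a validation sample. Finally, \cite{jain} contains a separate appendix result on excess risk under random distribution shift, which we do not revisit.

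\appendix
\onecolumn

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Write $f=\hat f^w_{\mathrm{residual}}$ and $\bar r=\sum_m w_m r^m$. Let $h\in\mathcal F$ equal $E_g[f+\bar r-2R^g\mid X\in L]$ on each leaf with $P_g(L)>0$, and zero on the others. Since $f-\bar r$ is constant on leaves,
\begin{equation}\label{eq:gap}
D(w)=E_g[(f-\bar r)(f+\bar r-2R^g)]=\sum_m w_m E_g[(f-r^m)h].
\end{equation}
The normal equations for $f$ and for the $r^m$ say that $\sum_m w_m\hat E_m[fh]$ and $\sum_m w_m\hat E_m[r^mh]$ both equal $\sum_m w_m\hat E_m[R^mh]$. Subtracting their difference, which is zero, from \eqref{eq:gap} gives
\begin{equation}\label{eq:identity}
D(w)=\sum_m w_m\,(E_g-\hat E_m)\big[(f-r^m)h\big].
\end{equation}

It remains to bound the integrand. We have $P_g(L)=P_1(L)$, since $\hat P_g(L)$ converges in probability to both. So, with probability tending to one, every source has an observation in every leaf with $P_g(L)>0$ (by hypothesis), and source $g$ has one in every cell $B$ with $P_g((X,g)\in B)>0$ (by the law of large numbers). This event does not depend on $w$, and we work on it.

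A least-squares constant lies within the range of the values it fits. Hence all training residuals, and $R^g$ almost surely under $P_g$, are bounded in absolute value by $2C_Y$. For the same reason, so are $f$ and every $r^m$ on leaves with $P_g(L)>0$. The leafwise-constant function $(f-r^m)h$ is therefore bounded by $4C_Y\cdot 8C_Y$ on those leaves, and it vanishes on the others. Now \eqref{eq:identity} gives \eqref{eq:bound}, whose right side is at most $32\,C_Y^2\sum_{L}\sup_m|\hat P_m(L)-P_1(L)|=o_p(1)$.
\end{proof}

\section{Linear classes and unbounded outcomes}\label{app:linear}

In the derivation of \eqref{eq:identity}, leaves served only to describe a projection onto $\mathcal F$. The identity therefore applies to other least-squares learners. Below, $\|u\|^2=E_g[u^2]$.

\begin{proposition}[Refitting and averaging in a linear class]\label{prop:linear}
Let $\mathcal F$ be any finite-dimensional linear space of $P_g$-square-integrable functions on $\mathcal X$, and let the base model be arbitrary. Suppose that $E_g[(R^g)^2]\le V$, that $\hat E_m[(R^m)^2]\le V$ for all $m$, and that for some $\varepsilon\in[0,1/2]$,
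\[
\big|(E_g-\hat E_m)[uv]\big|\le\varepsilon\,\|u\|\,\|v\|\qquad\text{for all }u,v\in\mathcal F\text{ and }m\in\mathcal M.
\]
Then $\sup_w|D(w)|\le 14\,V\varepsilon$.
\end{proposition}

For linear regression on features $\phi(X)$ with $\Sigma=E_g[\phi\phi^\top]$ positive definite, one can take
\[
\varepsilon=\max_m\big\|\Sigma^{-1/2}\hat E_m[\phi\phi^\top]\Sigma^{-1/2}-I\big\|_{\mathrm{op}}.
\]
The gap is then $o_p(1)$ whenever $V=O_p(1)$ and every source's sample second-moment matrix converges in probability to $\Sigma$.

\section{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
Let $h\in\mathcal F$ be the $L^2(P_g)$ projection of $f+\bar r-2R^g$ onto $\mathcal F$. Then \eqref{eq:gap} and \eqref{eq:identity} hold as before. A least-squares projection does not increase the mean square, so
\[
\tfrac12\|r^m\|^2\le\hat E_m[(r^m)^2]\le V,
\qquad
\tfrac12\|f\|^2\le\sum_m w_m\hat E_m[f^2]\le V.
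\]
Thus $\|f-r^m\|\le2\sqrt{2V}$ and $\|h\|\le2\sqrt{2V}+2\sqrt V$. By \eqref{eq:identity}, $|D(w)|\le(8+4\sqrt2)V\varepsilon\le14\,V\varepsilon$.
\end{proof}

\section{Conventions in Proposition~\ref{prop:main}}\label{app:conventions}

\paragraph{Empty leaves and the sampling model.}
The event in Appendix~\ref{app:main} is needed only because a minimizer may take arbitrary values where it has no data. If those values are set to zero, the bounds on the fits hold everywhere, and \eqref{eq:bound} holds for every dataset. The observations may then be dependent, and the distributions may change with the sample size. Indeed, the bounded variable $\hat P_g(L)$ has mean $P_g(L)$, so
\[
|P_g(L)-P_1(L)|\le\mathbb E|\hat P_g(L)-P_1(L)|\to0,
\]
and the right side of \eqref{eq:bound} is still $o_p(1)$ uniformly in $w$.

\paragraph{Other base classes.}
The base model enters the proof only through a bound on its values. For any base learner with $|\hat f_{\mathrm{base}}|\le A$, the same proof gives \eqref{eq:bound} with $8(C_Y+A)^2$ in place of $32\,C_Y^2$. So $\sup_w|D(w)|=o_p(1)$ for any subclass of $\mathcal F'$ whose fit satisfies $A=O_p(1)$.

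For a completely arbitrary subclass, the conclusion can fail. Take $Y\equiv0$, two sources with $n_1=n_2^3$, and two leaves $L_1,L_2$ of probability $1/2$ under both sources. Let $g=1$ and $w=(1/2,1/2)$. Let the base class consist, for $t>0$, of the functions equal to $t$ on $L_1\times\{2\}$, to $1/t$ on $L_2\times\{1\}$, and to zero elsewhere. With probability tending to one, the fitted parameter satisfies $t^4=n_1\hat P_1(L_2)/(n_2\hat P_2(L_1))$, so $t^2/n_2\to1$ in probability. Adding the contributions of the two leaves gives
\[
D(w)=\tfrac12\,t^2\big(a^2-\tfrac14\big)+O(t^{-2}),
\qquad
a=\frac{\hat P_2(L_1)}{\hat P_1(L_1)+\hat P_2(L_1)}.
\]
By the central limit theorem, $\sqrt{n_2}\,(a-\tfrac12)$ has a nondegenerate normal limit. So does $D(w)/\sqrt{n_2}$, and hence $D(w)$ is not $o_p(1)$.

\end{document}
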